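# Hiding the Absence of Repeats: A Tight Comparison of Shuffling and Independent Sampling under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, McMillan and Talwar [FMT21] determined how private an adaptive sequence of local randomizers becomes when it is run on a shuffled dataset. The accuracy of such protocols, however, is usually analyzed for independent samples. We ask whether every such analysis remains valid after shuffling.

We show that it does, up to a constant factor. For any $\varepsilon_0$-locally private protocol and any dataset, each event is at most $\exp(4\sinh^2(\varepsilon_0/2))$ times as likely under shuffling as under sampling with replacement. This factor is independent of the number of records, the domain and the amount of interaction. It is below 3 for $\varepsilon_0\le1$, and its exponent is optimal up to a factor of 9. In the reverse direction we find an exact threshold: the Rényi divergence of order $\alpha$ is bounded over all sequential protocols if and only if $\alpha<\coth^2(\varepsilon_0/2)$. We also extend the forward comparison, at every finite order, to Rényi-private randomizers. This covers noisy stochastic gradient descent in any dimension and for any loss.

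## 1 Introduction

We consider protocols that permute $n$ records at random and then pass them, one at a time, through adaptively chosen $\varepsilon_0$-differentially private (DP) local randomizers. Erlingsson et al. [EFMRTT19] showed that the permutation amplifies privacy, and Feldman, McMillan and Talwar [FMT21] obtained the asymptotically optimal bound. Both applications in [FMT21], frequency estimation and stochastic gradient descent (SGD), take an algorithm designed for independent samples and run it on a shuffled worst-case dataset.

The privacy analysis of this step treats the algorithm as a black box, but its accuracy has to be re-examined in each case. The unread records drift as the pass proceeds, and their drift is correlated with the protocol's choices. For example, the main technical step in the optimal median protocol of Aamand et al. [ABGIP25] is to bound this drift and prove that a noisy binary search algorithm tolerates it. One cannot simply sample with replacement, since some clients would then be queried many times.

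This raises a natural question: *can a local protocol be much more likely to fail on a shuffled dataset than on $n$ independent samples from it?* Let $P$ and $Q$ be the distributions of the transcript in these two cases. Then $P$ is obtained from $Q$ by conditioning on the event that no record is drawn twice. That event has probability $n!/n^n\approx e^{-n}$. Without noise the likelihood ratio can therefore be exponential, and even for binary data it can be of order $\sqrt n$.

In this paper we show that local privacy reduces the cost of this conditioning to a constant. For every sequential $\varepsilon_0$-DP local protocol, every dataset, every event $E$ and every $a>\cosh^2(\varepsilon_0/2)$,

$$
c(\varepsilon_0,a)\,Q(E)^{a}\ \le\ P(E)\ \le\ e^{\gamma}\,Q(E),\qquad \gamma:=\frac{(e^{\varepsilon_0}-1)^2}{e^{\varepsilon_0}}=4\sinh^2(\varepsilon_0/2), \tag{1}
$$

where $c(\varepsilon_0,a)>0$. Thus every bound on a failure probability, or on the expectation of a nonnegative loss, carries over to shuffled data. For small $\varepsilon_0$ the loss is a factor of $1+O(\varepsilon_0^2)$, so even leading constants are nearly preserved. If only $k$ records are read, $\gamma$ improves to $\gamma k/n$. The upper bound also holds for fully interactive protocols.

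Neither side of (1) can be substantially improved. The threshold $\cosh^2(\varepsilon_0/2)$ is exact, and $\gamma$ cannot be replaced by anything below $\gamma/9$. In particular, a black-box transfer for a full pass is necessarily expensive when $\varepsilon_0$ is large.

The proof of the upper bound is short. We interpolate between $Q$ and $P$ by replacing each record, with some probability, by a random record from the dataset. The derivative of the likelihood along this path is a sum over pairs of records. As in the clone argument of [FMT21] and the blanket argument of [BBGN19], each pair is exchangeable with many other records whose reports carry no information about them. This exchangeability bounds the derivative separately for every transcript.

Gaussian noise does not satisfy pure DP, and for it the likelihood ratio is not bounded independently of $n$. In Section 3.1 we show that every moment of the ratio is still bounded. This needs only Rényi DP of order 3 for each randomizer. Section 4 proves the reverse comparison and tightness, and Section 5 gives applications.

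| Setting | Previous results | This work |
|---|---|---|
| One fixed $\varepsilon_0$-DP randomizer | $D_2(P\Vert Q)=O(1)$ [HN24] | $D_\infty(P\Vert Q)\le\gamma$ [Thm. 3.1] |
| Adaptive $\varepsilon_0$-DP randomizers | $D_\infty(P\Vert Q)=O(\log n)$, via [LSW00, Bar17] | $D_\infty(P\Vert Q)\le\gamma$ [Thm. 3.1] |
| Adaptive, reverse direction | none known to us | $D_\alpha(Q\Vert P)=O(1)$ iff $\alpha<\coth^2(\varepsilon_0/2)$ [Thm. 4.1, Prop. 4.3] |
| Gaussian noise | $D_2(P\Vert Q)=O(1)$, fixed randomizer [HN24] | $D_\alpha(P\Vert Q)=O(1)$ for all finite $\alpha$, adaptive [Thm. 3.3] |

*Table 1: Rényi divergences between shuffling ($P$) and sampling with replacement ($Q$). Hidden constants depend only on the local privacy level and on $\alpha$.*

**Related work:** The comparison of sampling with and without replacement is classical [Sta78, DF80]. Tang and Polyanskiy [TP23] bounded the KL divergence for a fixed noisy channel on a finite alphabet, with a bound that grows with the alphabet. The closest work is that of Han and Niles-Weed [HN24], sharpened by Liang and Han [LH25]. They bound the $\chi^2$ divergence independently of $n$ for one fixed channel, under weaker assumptions on the channel than ours. Their arguments use that $Q$ is a product measure, which fails for adaptive protocols. Their bounds turn a failure probability $\beta$ into $O(\sqrt\beta)$, whereas (1) gives $O(\beta)$.

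As [HN24] observe, the likelihood ratio is a permanent. For matrices whose entries have bounded ratios, matrix scaling determines the permanent up to a polynomial factor (see [LSW00, Bar17]). McCullagh [McC14] gives an asymptotic determinant approximation for doubly stochastic matrices with moderate entries. We need explicit bounds that hold for every $n$ and every transcript.

## 2 Background and Preliminaries

All logarithms are natural, $\lambda=e^{\varepsilon_0}>1$, and $\gamma$ is as in (1). Output spaces are standard Borel. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha],$$
and $D_\infty(P\|Q)=\log\operatorname{ess\,sup}dP/dQ$. Hölder's inequality gives

$$
P(E)\le\big(e^{D_\alpha(P\|Q)}Q(E)\big)^{1-1/\alpha}. \tag{2}
$$

**Definition 2.1 (Local randomizer).** An algorithm $\mathcal R$ on a domain $\mathcal D$ is an *$\varepsilon_0$-DP local randomizer* if $D_\infty(\mathcal R(x)\|\mathcal R(x'))\le\varepsilon_0$ for all $x,x'\in\mathcal D$. It is *$(3,\rho)$-Rényi DP* if $D_3(\mathcal R(x)\|\mathcal R(x'))\le\rho$ for all $x,x'\in\mathcal D$.

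A *sequential protocol* with $k$ steps receives inputs $y_1,\dots,y_k$ and computes $z_i=\mathcal R^{(i)}(z_{1:i-1},y_i)$ in order. We say that it satisfies one of these privacy conditions if every $\mathcal R^{(i)}(z_{1:i-1},\cdot)$ does. Fix a dataset $X=(x_1,\dots,x_n)$ with $n\ge k$. We compare two distributions of the transcript $z=z_{1:k}$:

- Under $P$, $y_i=x_{\pi(i)}$ for a uniformly random permutation $\pi$ of $[n]$.
- Under $Q$, $y_i=x_{J_i}$ for independent uniform indices $J_i\in[n]$.

When $k<n$ we append $n-k$ steps with constant output. Let $\bar{\mathcal R}^{(i)}=\frac1n\sum_j\mathcal R^{(i)}(z_{1:i-1},x_j)$, which is the conditional law of $z_i$ under $Q$. Let $F_{ij}$ be the density of $\mathcal R^{(i)}(z_{1:i-1},x_j)$ with respect to $\bar{\mathcal R}^{(i)}$, evaluated at $z_i$. Then

$$
\frac1n\sum_jF_{ij}=1,\qquad \mathbb E_Q[F_{ij}\mid z_{1:i-1}]=1. \tag{3}
$$

On inputs $x_{j_1},\dots,x_{j_n}$ the transcript has density $\prod_iF_{ij_i}$ with respect to $Q$. Averaging over permutations gives

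$$
L:=\frac{dP}{dQ}=\frac{\operatorname{per}F}{n!},\qquad\text{where }\operatorname{per}F=\sum_\pi\prod_iF_{i\pi(i)}. \tag{4}
$$

For an $\varepsilon_0$-DP protocol, any two entries in a row of $F$ are within a factor $\lambda$ of each other. Section 4 uses two classical facts about positive matrices.

**Lemma 2.2 ([Sin64], [Ego81, Fal81]).** *Every square matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers. Every $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$.*

## 3 Shuffling Is Dominated by Independent Sampling

In this section we present our main theorem.

**Theorem 3.1.** *For every sequential $\varepsilon_0$-DP protocol with $k\le n$ steps, every dataset of size $n$ and every event $E$,*
$$P(E)\le e^{\gamma k/n}\,Q(E).$$
*The same holds for every fully interactive $\varepsilon_0$-DP local protocol with $k$ clients and discrete transcripts.*

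In a fully interactive protocol, a client may send many messages and may keep private state. The only privacy requirement is that the whole transcript be $\varepsilon_0$-DP in each client's input.

The bound also composes. For $T$ adaptively chosen passes with fresh permutations, multiplying the conditional likelihood ratios gives the factor $e^{\gamma T}$. This is constant whenever $\varepsilon_0=O(1/\sqrt T)$.

The theorem follows from an inequality for permanents.

**Lemma 3.2.** *Let $F$ be an $n\times n$ matrix with $1\le F_{ij}\le\lambda_i$ for all $i,j$, and let $\bar F_i=\frac1n\sum_jF_{ij}$. Then*
$$\frac{\operatorname{per}F}{n!}\le\exp\Big(\frac1n\sum_{i=1}^n\frac{(\lambda_i-1)^2}{\lambda_i}\Big)\prod_{i=1}^n\bar F_i .$$

The columns of $F$ correspond to records. We split each column into the all-ones vector and a nonnegative remainder. Columns that take the all-ones part are interchangeable, and they play the role of the clones in [FMT21].

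*Proof.* Let $\bar F$ be the column vector $(\bar F_i)_i$. For $t\in[0,1]$, let $F(t)$ have columns $f_j=tF_{\cdot j}+(1-t)\bar F$, and put $\varphi(t)=\operatorname{per}F(t)$. Then $\varphi(1)=\operatorname{per}F$ and $\varphi(0)=n!\prod_i\bar F_i$. It suffices to show that for $t\in(0,1]$,

$$
\varphi'(t)\le\varphi(t)\cdot\frac1n\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}. \tag{5}
$$

For $j\ne l$, let $B_{jl}(u,v)$ be the permanent of $F(t)$ with columns $j,l$ replaced by $u,v$. This is a symmetric bilinear form. We have $t\frac{d}{dt}f_j=f_j-\bar F=\frac1n\sum_{l\ne j}(f_j-f_l)$, so multilinearity gives

$$
t\varphi'(t)=\frac1n\sum_{j<l}\big[B_{jl}(f_j-f_l,f_l)+B_{jl}(f_j,f_l-f_j)\big]=-\frac1n\sum_{j<l}B_{jl}(f_j-f_l,f_j-f_l). \tag{6}
$$

Write $F(t)_{ij}=1+G_{ij}$, so that $0\le G_{ij}\le\lambda_i-1$. A *matching* $M$ is a set of cells, no two of which share a row or a column. Let $G(M)=\prod_{(i,j)\in M}G_{ij}$. Expanding the permanent gives

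$$
\varphi(t)=\sum_MG(M)\,(n-|M|)!. \tag{7}
$$

Fix $j<l$, put $\Delta=f_j-f_l$, and expand the other $n-2$ columns in the same way. If $U(M)$ denotes the set of rows that $M$ does not use, then
$$B_{jl}(\Delta,\Delta)=\sum_{M\text{ avoiding columns }j,l}G(M)\,(n-|M|-2)!\sum_{\substack{i,i'\in U(M)\\ i\ne i'}}\Delta_i\Delta_{i'} .$$
The inner sum equals $(\sum_{i\in U(M)}\Delta_i)^2-\sum_{i\in U(M)}\Delta_i^2$, so it is at least $-\sum_{i\in U(M)}\Delta_i^2$.

We have both $|\Delta_i|\le t(\lambda_i-1)$ and $|\Delta_i|\le G_{ij}+G_{il}$. Hence $\Delta_i^2\le t(\lambda_i-1)(G_{ij}+G_{il})$. Substituting into (6), dividing by $t$ and summing over ordered pairs, we obtain
$$\varphi'(t)\le\frac1n\sum_{j\ne l}\ \sum_{M\text{ avoiding }j,l}\ \sum_{i\in U(M)}(\lambda_i-1)\,G_{ij}\,G(M)\,(n-|M|-2)!.$$

Set $M'=M\cup\{(i,j)\}$. The pair $(M',i)$ determines $M$ and $j$, and leaves $n-|M'|$ choices for $l$. Since $n-|M|-2=n-|M'|-1$, it follows that
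$$\varphi'(t)\le\frac1n\sum_i(\lambda_i-1)\sum_{M'\text{ using row }i}G(M')\,(n-|M'|)!.$$
As in (7), the inner sum is the permanent of $F(t)$ with row $i$ replaced by $(G_{ij})_j$. Because $G_{ij}\le(1-1/\lambda_i)F(t)_{ij}$, it is at most $(1-1/\lambda_i)\varphi(t)$. This proves (5). ∎

*Proof of Theorem 3.1.* The inequality of Lemma 3.2 is unchanged when a row is multiplied by a positive number. It therefore applies whenever the entries of row $i$ are positive and within a factor $\lambda_i$ of each other. Take $\lambda_i=\lambda$ for $i\le k$ and $\lambda_i=1$ for $i>k$. By (3) and (4), $L\le e^{\gamma k/n}$.

In a fully interactive protocol the clients' private coins are independent. Hence the probability of a transcript $z$ on inputs $y_{1:k}$ factors as $g(z)\prod_{i\le k}f_i(z,y_i)$. If $z$ is possible, privacy implies $0<f_i(z,y)\le\lambda f_i(z,y')$ for all $y,y'$. Let $F_{ij}=f_i(z,x_j)$ for $i\le k$, and $F_{ij}=1$ otherwise. Then $P(z)=g(z)\operatorname{per}F/n!$ and $Q(z)=g(z)\prod_i\bar F_i$, so the lemma applies again. ∎

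### 3.1 Generalization to Rényi Differential Privacy

Theorem 3.1 fails for Gaussian noise. Suppose half the records are $+1$, half are $-1$, and each is reported with Gaussian noise added. As half the reports tend to $+\infty$ and half to $-\infty$, the ratio $L$ tends to $2^n/\binom n{n/2}=\Theta(\sqrt n)$. The next theorem shows that only the order $\alpha=\infty$ is lost.

**Theorem 3.3.** *For every $\rho\ge0$ and $1<\alpha<\infty$ there is a constant $C(\rho,\alpha)$ such that, for every sequential $(3,\rho)$-Rényi DP protocol and every dataset of any size,*
$$D_\alpha(P\|Q)\le C(\rho,\alpha).$$

The constant from our proof is very large, and we have not tried to optimize it. The proof uses a second inequality for permanents, which requires no bound on the entries.

**Lemma 3.4.** *Let $F$ be a nonnegative $n\times n$ matrix whose rows have average 1. Then*
$$\log\frac{\operatorname{per}F}{n!}\le6+\frac{18}n\sum_{m=2}^n\sum_{j=1}^n\frac{(F_{mj}-1)^2}{2+\sum_{l<m}F_{lj}}.$$

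Applied directly, the lemma typically loses a harmonic sum, because the denominators are small in the first rows. To avoid this loss we reveal extra randomness that makes some rows nearly constant, and we place those rows first. They serve as approximate clones. Lemma 3.4 is proved in Appendix A and Theorem 3.3 in Appendix B.

## 4 A Sharp Threshold for the Reverse Comparison

In this section we bound how much less likely an event can become under shuffling. Let $\eta=\tanh^2(\varepsilon_0/2)=\big(\frac{\lambda-1}{\lambda+1}\big)^2$.

**Theorem 4.1.** *For every $1<\alpha<1/\eta$ there is a constant $C(\varepsilon_0,\alpha)$ such that, for every sequential $\varepsilon_0$-DP protocol and every dataset of any size,*
$$D_\alpha(Q\|P)\le C(\varepsilon_0,\alpha).$$

Exchanging $P$ and $Q$ in (2) gives $P(E)\ge e^{-C}Q(E)^{\alpha/(\alpha-1)}$. Since $1/(1-\eta)=\cosh^2(\varepsilon_0/2)$, this is the lower bound in (1).

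Put $r=\alpha-1$, so that our goal is to bound $\mathbb E_Q[L^{-r}]$. For $b\in\mathbb R^n$ define
$$\Lambda_i(b)=\log\Big(\frac1n\sum_jF_{ij}e^{b_j}\Big),\qquad\Psi_i(b)=-\frac1r\log\mathbb E_Q\big[e^{-r\Lambda_i(b)}\mid z_{1:i-1}\big].$$
Call $b$ *admissible* if $\sum_jb_j=0$ and $\max_jb_j-\min_jb_j\le\varepsilon_0$. Write $\|b\|^2=\frac1n\sum_jb_j^2$.

We will see that $\log L\ge\sum_i\Lambda_i(b)$ for an admissible $b$ that depends on the whole transcript. We first treat one step and a fixed $b$. The following lemma is a reverse hypercontractive inequality in the sense of Borell [Bor82]. The correlation bound in its proof is a form of Hopf's inequality [Hop63].

**Lemma 4.2.** *For every admissible $b$, we have $\Psi_i(b)\ge\kappa\|b\|^2$, where $\kappa=(1-\alpha\eta)/(2\lambda^2)>0$.*

*Proof.* Fix $z_{1:i-1}$ and let $\psi(t)=\Psi_i(tb)$. By (3), $\psi(0)=0$ and $\psi'(0)=\frac1n\sum_jb_j=0$.

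For $t\in[0,1]$, define a random pair $(Z,J)$ as follows. The report $Z$ has density proportional to $e^{-r\Lambda_i(tb)}$ with respect to $\bar{\mathcal R}^{(i)}$. Given $Z$, the index $J$ has distribution

$$
p(j\mid Z)=\frac{F_{ij}e^{tb_j}}{n\,e^{\Lambda_i(tb)}}\in\Big[\frac1{\lambda^2n},\frac{\lambda^2}n\Big]. \tag{8}
$$

Differentiating twice gives

$$
\psi''(t)=\mathbb E\operatorname{Var}(b_J\mid Z)-r\operatorname{Var}\mathbb E[b_J\mid Z]=\operatorname{Var}(b_J)-\alpha\operatorname{Var}\mathbb E[b_J\mid Z]. \tag{9}
$$

Suppose that the density ratio of two distributions lies in an interval $[a,\lambda^2a]$. By convexity, their total variation distance is at most
$$\frac{(1-a)(\lambda^2a-1)}{(\lambda^2-1)a}\le\frac{\lambda-1}{\lambda+1}=\sqrt\eta,$$
where the maximum over $a$ is attained at $a=1/\lambda$. Entries in a row of $F$ are within a factor $\lambda$. So this bound applies to any two conditional laws of $J$ given $Z$, and to any two conditional laws of $Z$ given $J$.

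Each of the two conditional expectations therefore multiplies the oscillation of a function (its supremum minus its infimum) by at most $\sqrt\eta$. Hence the self-adjoint operator $g\mapsto\mathbb E[\mathbb E[g(J)\mid Z]\mid J]$ has all eigenvalues at most $\eta$ on functions of mean zero. Equivalently, $\operatorname{Var}\mathbb E[b_J\mid Z]\le\eta\operatorname{Var}(b_J)$.

By (8), $\operatorname{Var}(b_J)\ge\|b\|^2/\lambda^2$. Thus (9) gives $\psi''\ge2\kappa\|b\|^2$ on $[0,1]$, and the lemma follows. ∎

To allow $b$ to depend on the transcript we average over Gaussian perturbations, as in the PAC-Bayesian method of Catoni and Giulini [CG17].

*Proof of Theorem 4.1.* Let $\sigma^2=1/(2r\kappa)$. Let $\xi\in\mathbb R^n$ have independent $\mathcal N(-\sigma^2/2,\sigma^2)$ coordinates, so that $\mathbb Ee^{\xi_j}=1$. Define
$$W(b)=\exp\Big(r\sum_i\big(\Psi_i(b)-\Lambda_i(b)\big)\Big),\qquad N=\mathbb E_\xi W(\xi).$$
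For fixed $b$, each factor of $W(b)$ has conditional mean 1 under $Q$. Hence $\mathbb E_QN=1$. Shifting the Gaussian and applying Jensen's inequality gives, for every transcript and every $b$,

$$
\log N\ge r\sum_i\mathbb E_\xi\big[\Psi_i(b+\xi)-\Lambda_i(b+\xi)\big]-\frac{n\|b\|^2}{2\sigma^2}. \tag{10}
$$

Let $b$ be admissible. By Jensen's inequality, $\mathbb E_\xi\Lambda_i(b+\xi)\le\Lambda_i(b)$. With $Z$ and $p$ as in (8) for $t=1$, we also have
$$\Psi_i(b+\xi)=\Psi_i(b)-\frac1r\log\mathbb E_Z[Y^{-r}],\qquad Y=\sum_jp(j\mid Z)e^{\xi_j}.$$

Fix $Z$. Then $\mathbb E_\xi Y=1$, and Taylor's theorem gives
$$Y^{-r}\le1-r(Y-1)+\tfrac{r(r+1)}2(Y-1)^2\max\{1,Y^{-r-2}\}.$$
Independence and (8) give $\mathbb E_\xi(Y-1)^4\le3(\lambda^2/n)^2\,\mathbb E(e^{\xi_1}-1)^4$. Convexity gives $\mathbb E_\xi Y^{-2r-4}\le\mathbb Ee^{-(2r+4)\xi_1}$. By Cauchy–Schwarz, $\mathbb E_\xi Y^{-r}\le1+C/n$, where $C$ depends only on $\varepsilon_0$ and $\alpha$.

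Jensen's inequality and Lemma 4.2 now give $\mathbb E_\xi\Psi_i(b+\xi)\ge\kappa\|b\|^2-C/(rn)$. By our choice of $\sigma$, the terms involving $\|b\|^2$ cancel in (10). Therefore

$$
\log N\ge-C-r\sum_i\Lambda_i(b)\quad\text{for all admissible }b. \tag{11}
$$

Finally, fix a transcript. By Lemma 2.2 there is a $b$ with $\sum_jb_j=0$ for which the matrix $\big(F_{ij}e^{b_j-\Lambda_i(b)}/n\big)_{ij}$ is doubly stochastic. Its column sums give $e^{-b_j}=\frac1n\sum_iF_{ij}e^{-\Lambda_i(b)}$. These numbers are within a factor $\lambda$ of each other, so $b$ is admissible. The second part of Lemma 2.2 gives $\log L\ge\sum_i\Lambda_i(b)$. By (11), $L^{-r}\le e^CN$, and hence $D_\alpha(Q\|P)=\frac1r\log\mathbb E_QL^{-r}\le C/r$. ∎

### 4.1 Randomized Response

Both comparisons are tight already for one fixed randomizer. The $m$-ary randomized response outputs its input with probability $q=\frac{\lambda-1}{\lambda+m-1}$, and otherwise outputs a uniform symbol from $[m]$. It is $\varepsilon_0$-DP.

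**Proposition 4.3.** *Apply $m$-ary randomized response to a dataset that contains each symbol $n/m$ times. Let $n\to\infty$ with $k/n\to\theta\in(0,1]$.*

1. *If $m=\lceil\lambda\rceil+1$, then $\liminf D_\infty(P\|Q)\ge\theta\gamma/9$.*
2. *If $m=2$ and $k=n$, then $D_\alpha(Q\|P)\to\infty$ for every $\alpha\ge1/\eta$. Moreover, the lower bound in (1) fails for every $a<\cosh^2(\varepsilon_0/2)$.*

*Proof.* Let $V$ be the histogram of the reports, centered and divided by $\sqrt k$. Let $\Sigma$ be the covariance of the indicator vector of a uniform symbol; it has rank $m-1$. Under $Q$, $V$ converges in distribution to $\mathcal N(0,\Sigma)$.

Under $P$, the conditional mean of $V$ given the inputs converges to $\mathcal N(0,q^2(1-\theta)\Sigma)$, by the central limit theorem for the hypergeometric distribution. Given the inputs, the remainder is a normalized sum of independent bounded vectors, and it converges to $\mathcal N(0,(1-q^2)\Sigma)$. So $V$ converges to $\mathcal N(0,(1-\theta q^2)\Sigma)$.

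Rényi divergences satisfy data processing and are lower semicontinuous under weak convergence [vEH14]. Comparing the two Gaussian densities at the origin gives
$$\liminf D_\infty(P\|Q)\ge-\frac{m-1}2\log(1-\theta q^2)\ge\frac{\theta\gamma}2\cdot\frac{u}{(1+u)^2},\qquad u=\frac{m-1}\lambda .$$
In part 1 we have $u\in[1,2]$, so the last fraction is at least $2/9$.

In part 2 we have $q^2=\eta$. After rescaling, the limits are $\mathcal N(0,1)$ under $Q$ and $\mathcal N(0,1-\eta)$ under $P$. Their divergence of order $\alpha$ is infinite exactly when $\alpha\le\frac{\alpha-1}{1-\eta}$, that is, when $\alpha\ge1/\eta$. The limiting probabilities of $\{V>t\}$ are $e^{-(1+o(1))t^2/2}$ and $e^{-(1+o(1))t^2/(2(1-\eta))}$ as $t\to\infty$. Thus (1) requires $a\ge1/(1-\eta)$. ∎

## 5 Applications

### 5.1 From Distributions to Worst-Case Datasets

Let $\mu_X$ be the empirical distribution of $X$. Under $Q$ the protocol receives independent samples from $\mu_X$, so Theorem 3.1 gives the following reduction.

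**Corollary 5.1.** *Let $\ell(\mu,z)\ge0$ be any loss. Suppose that, for every $\mu$, an $\varepsilon_0$-DP local protocol has expected loss at most $R(\mu)$ on $k$ independent samples from $\mu$. Then on the first $k$ records of any shuffled dataset $X$ of size $n$,*
$$\mathbb E\,\ell(\mu_X,z)\le e^{\gamma k/n}R(\mu_X).$$

The protocol is unchanged, and so are its communication and its local privacy. Suppose it is also sequential and $\varepsilon_0\le\log\frac n{16\log(2/\delta)}$. Then by [FMT21, Theorem 3.1] the same execution is $(\varepsilon,\delta)$-DP in the central model, with $\varepsilon=O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(4/\delta)/n}\big)$.

As an example, consider finding a median of a dataset over $[B]$ with quantile error $\tau$. Apply binary randomized response to the bit $\mathbf 1\{x\le u\}$ of a sample $x\sim\mu_X$. This is a coin with heads probability $\frac12+\sqrt\eta\,\big(\mu_X([u])-\frac12\big)$. Suppose noisy binary search with tolerance $\tau'$ and failure probability $\beta$ can be done with $N(B,\tau',\beta)$ coin flips. Then $N(B,\tau\sqrt\eta,e^{-\gamma}\beta)$ clients suffice for the empirical median.

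With the algorithm of Gretta and Price [GP24], this recovers the $O(\log B/(\varepsilon_0\tau)^2)$ bound of [ABGIP25] for $\varepsilon_0\le1$. It also keeps that algorithm's leading constant, because no accuracy is set aside for drift and no records are left unread.

### 5.2 Accuracy of Private Stochastic Gradient Descent

The private SGD algorithm of [FMT21] makes one pass over a shuffled dataset. At each step it clips a gradient to norm 1 and adds $\mathcal N(0,\sigma^2I_d)$ noise. Two clipped gradients are at distance at most 2, so each step is $(3,6/\sigma^2)$-Rényi DP. Theorem 3.3 and Hölder's inequality give the following.

**Corollary 5.2.** *For every $\sigma>0$ and $p>1$ there is a constant $C(\sigma,p)$ such that every nonnegative function $g$ of the trajectory of one-pass noisy SGD satisfies*
$$\mathbb E_Pg\le C(\sigma,p)\,(\mathbb E_Q\,g^p)^{1/p}.$$
*In particular, a guarantee that fails with probability $\beta$ under sampling with replacement fails with probability at most $C(\sigma,p)\beta^{1/p}$ under shuffling.*

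The constant does not depend on $n$, $d$, the loss or the step sizes. No convexity or smoothness is needed, and the update may be any function of the noisy gradients seen so far. Some noise is necessary. There are convex problems on which one noiseless pass without replacement has constant excess empirical risk [KLMS22], while sampling with replacement achieves $O(1/\sqrt n)$.

## A Proof of Lemma 3.4

Following Huber and Law [Hub06, HL08], we bound the permanent by a product of column weights that are updated one row at a time.

Let $\phi(s)=e^s$ for $s\le1$ and $\phi(s)=es$ for $s>1$. We first claim that

$$
1+\sum_{j=1}^ms_j\le\prod_{j=1}^m\phi(s_j)\quad\text{whenever all }s_j\ge-1/m. \tag{12}
$$

Let $u\ge-1$ be the sum of those $s_j$ that are at most 1, and let $v$ be the sum of the others. If there are no others, (12) says $1+u\le e^u$. Otherwise $v>1$. Since $eab\ge a+b$ for $a,b\ge1$, the product is then at least $ve^{1+u}\ge v(2+u)\ge1+u+v$.

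For each column $j$, set $w_1(j)=2+F_{1j}$. For $m\ge2$, set
$$s_m(j)=\frac{F_{mj}-w_{m-1}(j)}{m\,w_{m-1}(j)}\ge-\frac1m,\qquad w_m(j)=w_{m-1}(j)\,\phi(s_m(j)).$$
For a set $V$ of $m$ columns, let $p_m(V)$ be $1/m!$ times the permanent of the submatrix with rows $[m]$ and columns $V$. We claim that $p_m(V)\le\prod_{j\in V}w_m(j)$. This is clear for $m=1$. For $m\ge2$, expansion along row $m$, induction and (12) give
$$p_m(V)=\frac1m\sum_{j\in V}F_{mj}\,p_{m-1}(V\setminus\{j\})\le\Big(1+\sum_{j\in V}s_m(j)\Big)\prod_{j\in V}w_{m-1}(j)\le\prod_{j\in V}w_m(j).$$
In particular,

$$
\log(\operatorname{per}F/n!)\le\sum_j(w_n(j)-1). \tag{13}
$$

Now fix a column $j$ and drop it from the notation for the weights. Let $d_m=mw_{m-1}(\phi(s_m)-1-s_m)\ge0$. Then $mw_m=(m-1)w_{m-1}+F_{mj}+d_m$, and so

$$
mw_m=2+\sum_{l\le m}F_{lj}+\sum_{l=2}^md_l,\qquad mw_{m-1}\ge2+\sum_{l<m}F_{lj}. \tag{14}
$$

Let $\Phi(w)=2(w-1-\log w)\ge0$. We show that for $m\ge2$,

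$$
d_m+\Phi(w_m)-\Phi(w_{m-1})\le\frac{18(F_{mj}-1)^2}{mw_{m-1}}. \tag{15}
$$

Write $w=w_{m-1}$, $s=s_m$, $A=F_{mj}-w=mws$ and $B=w-1$. Note that $A+B=F_{mj}-1$.

*Case $s\le1$.* Here $\Phi(w_m)-\Phi(w)=2sB+2d_m/m$ and $d_m\le\frac34mws^2$. So the left side of (15) is at most $(\frac32A^2+2AB)/(mw)$. This is at most $2(A+B)^2/(mw)$, because the two numerators differ by $\frac12(A+2B)^2$.

*Case $s>1$.* Here $A>mw\ge2$, so $F_{mj}-1\ge A/2$. We also have $d_m\le(e-1)A$ and $\Phi(w_m)-\Phi(w)\le2ews\le eA$. So the left side of (15) is at most $4.5A\le4.5A^2/(mw)\le18(F_{mj}-1)^2/(mw)$.

Sum (15) over $m$, and use (14) together with $\Phi(w_1)\le2+2F_{1j}$. This gives
$$n(w_n(j)-1)\le\Big(\sum_lF_{lj}-n\Big)+4+2F_{1j}+18\sum_{m\ge2}\frac{(F_{mj}-1)^2}{2+\sum_{l<m}F_{lj}}.$$
Averaging over $j$ and applying (13) proves the lemma. ∎

## B Proof of Theorem 3.3

Let $K=e^{2\rho}\ge1$ and $c=e^{-2\alpha}/(64K)$. Unless marked otherwise, probabilities and expectations refer to the shuffled execution, including the choice of $\pi$.

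**Moments of the entries.** Condition on $z_{1:i-1}$. Convexity of $(u,v)\mapsto u^3/v^2$ and the privacy assumption give $\mathbb E_QF_{ij}^3\le K$ and $\mathbb E_QF_{ij}^{-2}\le K$. Given $\pi$ as well, $z_i$ has density $F_{i\pi(i)}$ with respect to $\bar{\mathcal R}^{(i)}$. By Hölder's inequality, for every $j$,

$$
\mathbb E[F_{ij}^{\,p}\mid\pi,z_{1:i-1}]\le K\quad\text{for }p\in\{-1,1,2\}. \tag{16}
$$

Define
$$u_i=\frac1n\sum_j\frac1{F_{ij}},\qquad v_i=\frac1n\sum_jF_{ij}^2\le n,\qquad Y_i=\min\Big\{1,\frac{u_i+v_i}n\Big\},\qquad Y=\sum_iY_i.$$
Each $Y_i$ lies in $[0,1]$ and has conditional mean at most $2K/n$. Hence

$$
\mathbb Ee^{tY}\le\exp\big(2K(e^t-1)\big)\quad\text{for all }t\ge0. \tag{17}
$$

Call row $i$ *flat* if at least half its entries are at least $c$. Call it *good for column $j$* if it is flat, $F_{ij}\ge c$ and $F_{i\pi(i)}\le1/c$. By (16) and Markov's inequality, these three conditions fail with conditional probability at most $2cK$, $cK$ and $cK$ respectively.

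Let $\mathcal G$ be the event that every column has at least $n/2$ good rows. A union bound over columns and sets of rows gives

$$
\Pr[\mathcal G^c]\le n2^n(4cK)^{n/2}\le(64cK)^{n/2}=e^{-\alpha n}. \tag{18}
$$

**Revealing extra randomness.** Let $c_i=c$ if row $i$ is flat, and $c_i=0$ otherwise. After the execution, draw independent $H_i$ uniformly from $[0,F_{i\pi(i)}]$, and append $h_i=\min\{H_i,c_i\}$ to the transcript. Do the same under $Q$, with $J_i$ in place of $\pi(i)$. Call row $i$ *low* if $h_i<c_i$, and *high* otherwise.

As the reference measure for $h_i$, take Lebesgue measure on $[0,c_i)$ plus a unit mass at $c_i$. If step $i$ reads record $j$, its factor in the density of $(z,h)$ is then
$$\mathbf 1\{F_{ij}>h_i\}\ \text{ for a low row},\qquad\max\{F_{ij}-c_i,0\}\ \text{ for a high row}.$$
Let $\tilde F$ be the matrix of these factors, with each row normalized to have average 1. As in (4), the likelihood ratio of the extended transcripts is $\tilde L=\operatorname{per}\tilde F/n!$.

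Order the low rows by increasing $h_i$, and place the high rows after them. Let $S_{ij}$ be the sum of $\tilde F_{lj}$ over the rows $l$ that precede row $i$. Lemma 3.4 gives

$$
\log\tilde L\le6+18\sum_iT_i,\qquad T_i=\frac1n\sum_j\frac{(\tilde F_{ij}-1)^2}{2+S_{ij}}. \tag{19}
$$

**Bounding one row.** Condition on $(\pi,z)\in\mathcal G$ and on $H_i$. Put $h^*=h_i$ if row $i$ is low, and $h^*=c$ if it is high.

Suppose that row $l\ne i$ is good for column $j$ and $H_l<h^*$. Then row $l$ is low, it precedes row $i$, and $\tilde F_{lj}\ge1$. There are at least $n/2-1$ good rows $l\ne i$. For these rows the events $H_l<h^*$ are independent, and each has probability at least $ch^*$. Since $\mathbb E[1/(1+\mathrm{Bin}(N,p))]\le1/((N+1)p)$, we obtain
$$\mathbb E\Big[\frac1{2+S_{ij}}\Bigm|\pi,z,H_i\Big]\le\min\Big\{\frac12,\frac2{nch^*}\Big\}.$$

If row $i$ is high, its average before normalization is at least $1-c\ge1/2$. So $\frac1n\sum_j(\tilde F_{ij}-1)^2\le4v_i$, and the conditional mean of $T_i$ is at most $8v_i/(nc^2)$.

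If row $i$ is low, let $q$ be the fraction of its entries with $F_{ij}\le h_i$. Flatness gives $q\le1/2$, and Markov's inequality gives $q\le h_iu_i$. Hence
$$\frac1n\sum_j(\tilde F_{ij}-1)^2=\frac q{1-q}\le\min\{1,2h_iu_i\}.$$
The conditional mean of $T_i$ is then at most $\min\{1/2,\,4u_i/(nc)\}$.

In both cases the conditional mean is at most $8Y_i/c^2$. Let $A=288/c^2$. By (19) and Markov's inequality,

$$
\Pr\big[\log\tilde L\le6+AY\mid\pi,z\big]\ge\tfrac12\quad\text{on }\mathcal G. \tag{20}
$$

**Removing the extra randomness.** For real $y$, let $E_y=\{L>e^y\}$. This event depends only on $z$, and $Q(E_y)\le e^{-y}P(E_y)$. By (20),
$$\Pr[E_y\cap\mathcal G\cap\{8+AY\le y\}]\le2\Pr[E_y\cap\{\tilde L\le e^{y-2}\}]\le2e^{y-2}Q(E_y)\le\tfrac12P(E_y).$$
Together with (18), this gives
$$P(L>e^y)\le2e^{-\alpha n}+2\Pr[8+AY>y].$$

A nonnegative matrix has permanent at most the product of its row sums, so $L\le n^n/n!\le e^n$. Integrating the tail bound over $y\le n$ and using (17), we conclude that
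$$e^{(\alpha-1)D_\alpha(P\|Q)}=\mathbb E_PL^{\alpha-1}\le2+2\,\mathbb Ee^{(\alpha-1)(8+AY)}\le2+2\exp\big(8(\alpha-1)+2Ke^{(\alpha-1)A}\big).$$
The right side depends only on $\rho$ and $\alpha$. ∎
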